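# Order Statistics with a Safety Factor: An Exact Distribution Inequality and the Minimum Sample Size for Probabilistic Robust Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifying a risk $\varepsilon$ by the largest of $N$ samples requires $N$ of order $1/\varepsilon$. This paper determines the effort needed when the largest sample is multiplied by a safety factor $\kappa>1$. The uncertain quantity $u$ may be any nonnegative function of complex parameters that has at most linear growth and a plurisubharmonic logarithm. Pole radii, $H_\infty$ norms of affine families and inverse stability margins are of this kind. For every complex Gaussian parameter vector we prove the sharp inequality
$$P_{rob}\{u>\kappa\gamma\}\le P_{rob}\{u>\gamma\}^{\kappa^2}.$$
No convexity, symmetry, homogeneity or continuity of the distribution is assumed. It follows that the minimum sample size at confidence $1-\delta$ is exactly $\lceil \ln\delta/\ln(1-\varepsilon^{1/\kappa^2})\rceil$. No adaptive algorithm can improve the order $\varepsilon^{-1/\kappa^2}$ uniformly in the dimension, and the same exponent is optimal for parameters uniformly distributed in discs. The exact tradeoff between performance and confidence, and exact tolerance intervals, are also obtained.

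## 1 Introduction

Worst-case robustness analysis under structured uncertainty is NP-hard [2]. The probabilistic approach replaces the worst value of a quantity by the largest of $N$ sampled values. Khargonekar and Tikku [3] and Tempo, Bai and Dabbene [4] showed that this value is exceeded with probability at most $\varepsilon$, with confidence $1-\delta$, once $N\ge\ln\delta/\ln(1-\varepsilon)$. Chen and Zhou [1] asked for the minimum computational effort. They showed that this bound is exact for the sample maximum, and they described the tradeoff offered by the other order statistics.

Their answer does not depend on the dimension, but it is about seven billion samples for $\varepsilon=10^{-9}$ and $\delta=10^{-3}$. It also treats the quantity as an arbitrary measurable function, whereas the quantities of robust control are built from analytic functions. One may hope that a safety factor applied to the largest sample then buys a much smaller risk. We determine exactly how much it buys. In the example above, with complex Gaussian parameters, a factor $1.5$ reduces the sample size to $69{,}075$.

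Several lines of work come close to this question.

* Hanson and Koopmans [5] and Barlow and Proschan [6] extrapolate from order statistics under an *assumption* on the failure rate. Our main theorem *proves* such a property: $u^2$ has an increasing failure rate average.
* Choi, Deo, Lagoa and Subramanyam [7] reduce scenario sample sizes by scaling the constraints. Their guarantee is asymptotic as $\varepsilon\to0$.
* Dimension-free distribution inequalities for polynomials and plurisubharmonic functions go back to Carbery and Wright [8] and to Nazarov, Sodin and Volberg [9]. Complex hypercontractivity [10, 11] gives moment bounds. These results do not identify the extremal distribution for a Gaussian vector.
* For norms of centered real Gaussian vectors the extremal distribution is given by the S-inequality of Latała and Oleszkiewicz [12]. Its complex analogue is posed in [13], where it is proved for sets of measure at most $0.64$. The unconditional case is proved in [14].

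The complex analogue is the case of Theorem 1 in which $u$ is a norm and the vector is centered. Our subject is the inequality *without* symmetry or homogeneity, which is what a perturbation of a nonzero nominal system requires. The difference is already visible for one parameter. There the symmetric statement is an identity, while the general one is a new isoperimetric inequality for conformal maps (Lemma 5).

The proof borrows three ideas: differentiating the distribution function of a subharmonic function, as in [15]; testing an isoperimetric profile by a second variation, as in [16]; and Eldan's localization [17] in the complex form used by Klartag [18].

Section 2 formulates the problem and Section 3 proves the distribution inequality. Section 4 treats the design tradeoff, Section 5 the minimum sample size, and Section 6 tolerance intervals.

## 2 Problem Formulation and Motivations

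Let $q$ be a random vector in $\mathbf C^d$. It is *complex Gaussian* if $q=a+\Sigma^{1/2}Z$, where $a\in\mathbf C^d$, $\Sigma\ge0$ is Hermitian, and the coordinates of $Z$ are independent with law
$$d\nu=\pi^{-1}e^{-|z|^2}dA.$$
It is *standard* if $q=Z$.

A function $u:\mathbf C^d\to[0,\infty)$ is *admissible* if $\ln u$ is plurisubharmonic (or identically $-\infty$) and $u(q)\le C(1+|q|)$ for some $C$. No knowledge of $C$ is needed.

Let $\hat u_1\le\dots\le\hat u_N$ be the ordered values of $u$ at $N$ independent samples of $q$. For $\kappa,\kappa_1,\kappa_2\ge1$ we want the exact worst case of
$$P_{rob}\big\{P_{rob}\{u(q)>\kappa\hat u_n\}\le\varepsilon\big\}\quad\text{and}\quad P_{rob}\big\{P_{rob}\{\hat u_m/\kappa_1\le u(q)\le\kappa_2\hat u_n\}\ge1-\varepsilon\big\}.$$
The inner probabilities refer to a fresh $q$. Unit safety factors give the problems of [1].

### 2.1 Robust Analysis

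The following quantities are admissible.

* **Pole radius.** Let $u(q)=\rho(A_0+\sum_i q_iA_i)$, where $\rho$ is the spectral radius. Its logarithm is plurisubharmonic by Vesentini's theorem [19].
* **Performance.** Let $u(q)=\|T_0+\sum_i q_iT_i\|_\infty$ with stable $T_i$. The logarithm of the norm of a holomorphic map is plurisubharmonic.
* **Inverse stability margin.** Let $M$ be stable, proper and rational, let $\Delta(q)=\sum_i q_i\Delta_i$, and let $u(q)=\sup_{\operatorname{Re}s\ge0}\rho(M(s)\Delta(q))$. Its logarithm is an upper semicontinuous supremum of plurisubharmonic functions. The loop formed by $M$ and $\lambda\Delta(q)$ is well posed and stable for all complex $|\lambda|\le1$ exactly when $u(q)<1$.

If the dependence on $q$ is polynomial of degree $k$, the $k$-th root of each quantity is admissible. The maximum of finitely many admissible quantities is admissible.

### 2.2 Quantity Range

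A lower limit is also useful, for instance to bracket the dominant pole. We shall see that a safety factor changes the exponent of the sample size at the upper end, but only its constant at the lower end.

## 3 Distribution Inequality

**Theorem 1.** *Let $q$ be complex Gaussian and $u$ admissible. For all $\gamma\ge0$ and $\kappa\ge1$,*
$$P_{rob}\{u(q)>\kappa\gamma\}\le P_{rob}\{u(q)>\gamma\}^{\kappa^2}.\tag{1}$$
*Equality holds for standard $q$ and $u(q)=|q_1|$.*

**Remark 1.** In particular, every polynomial $p$ of degree at most $k$ satisfies
$$P_{rob}\{|p(q)|>\lambda\gamma\}\le P_{rob}\{|p(q)|>\gamma\}^{\lambda^{2/k}},\qquad \lambda\ge1,$$
with equality for $q_1^k$. Inequality (1) is false for real Gaussian parameters, as $u=|q_1|$ and small $\gamma$ show.

We first prove an inequality for conformal maps, in five lemmas.

### 3.1 A Planar Inequality

Let $\Omega=\{|w|>1\}$ and $D=w\,d/dw$. Write $\langle\cdot\rangle$ for the mean over the unit circle and $|E|$ for normalized measure on it. Let $\mathcal H$ be the Hilbert space of functions
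$$\psi(w)=\sum_{j\le1}c_jw^j,\qquad \sum_j(1+j^2)|c_j|^2<\infty .$$
It embeds compactly in the continuous functions on the circle. Define
$$\sigma_\psi=|D\psi|^2e^{-|\psi|^2},\qquad I(\psi)=\langle\sigma_\psi\rangle,\qquad B(\psi)=1-\Big\langle \operatorname{Re}(\bar\psi D\psi)\,\frac{1-e^{-|\psi|^2}}{|\psi|^2}\Big\rangle .$$
Both $I$ and $B$ are smooth on $\mathcal H$. If $c_1\ne0$, Stokes' theorem gives
$$B(\psi)=\frac1\pi\int_\Omega|\psi'|^2e^{-|\psi|^2}dA=\int n_\psi\,d\nu,$$
where $n_\psi(z)$ counts the preimages of $z$ in $\Omega$. For $\psi_t(w)=\psi(e^tw)$, $t\ge0$, it follows that
$$\frac{d}{dt}B(\psi_t)=-2I(\psi_t).\tag{2}$$

Call $\psi$ *univalent* if $c_1\neq0$ and $\psi$ is injective on $\Omega$. Then $K_\psi=\mathbf C\setminus\psi(\Omega)$ is compact and $B(\psi)=1-\nu(K_\psi)$. Also $\operatorname{diam}K_\psi\le4|c_1|$ [20]. For $t>0$ the set $K_{\psi_t}$ is bounded by an analytic Jordan curve, and $\psi_t\to\psi$ in $\mathcal H$ as $t\downarrow0$.

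Put $J(\beta)=\beta\ln(1/\beta)$, so that $J(\beta)\le1-\beta$. Our goal is $I\ge J(B)$ for univalent maps. Define
$$\eta=\sup\Big\{\frac{J(B(\psi))-I(\psi)}{1-B(\psi)}:\ \psi\text{ univalent},\ B(\psi)<1\Big\}\le1,\qquad J_\eta(\beta)=J(\beta)-\eta(1-\beta).$$
Every univalent map satisfies $I\ge J_\eta(B)$. The function $\alpha\mapsto J_\eta(1-\alpha)$ is concave and vanishes at $0$. Hence
$$\sum_iJ_\eta(1-\alpha_i)\ge J_\eta\Big(1-\sum_i\alpha_i\Big)\qquad\text{if }\alpha_i\ge0,\ \sum_i\alpha_i\le1.\tag{3}$$
The same holds with $J$ in place of $J_\eta$.

**Lemma 1.** *Along any sequence of univalent maps with $0<\alpha:=1-B\to0$, we have $\liminf I/\alpha\ge1$.*

**Proof.** After a slight dilation we may assume that $K=K_\psi$ has an analytic boundary. Put
$$\ell=\int_{\partial K}e^{-|z|^2/2}|dz|,\qquad \mu=\int_Ke^{-|z|^2/2}dA.$$
By the Cauchy–Schwarz inequality, $I\ge(\ell/2\pi)^2$. Since $\alpha\to0$, also $\mu\to0$. The Gaussian isoperimetric inequality [21] implies that the ratio of Gaussian perimeter to Gaussian measure tends to infinity as the measure tends to zero. Thus $\mu=o(\ell)$.

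Cut $K$ by a square grid of fixed mesh $\tau$. Averaging over translations of the grid, we can choose one that cuts $K$ into finitely many piecewise smooth Jordan domains $K_j$ whose weighted perimeters satisfy $\sum_j\ell_j\le\ell+4\mu/\tau$.

On the square with center $z_j$ containing $K_j$,
$$e^{-|z|^2/2}=|F_j(z)|\,e^{-|z-z_j|^2/2},\qquad F_j(z)=e^{|z_j|^2/2-\bar z_jz}.$$
Carleman's inequality [22] states that $(\int_{\partial G}|F|\,|dz|)^2\ge4\pi\int_G|F|^2dA$ for such a domain $G$ and $F$ holomorphic near $\overline G$. It gives $\ell_j^2\ge4\pi^2e^{-\tau^2/2}\nu(K_j)$. Therefore
$$(\ell+4\mu/\tau)^2\ge\sum_j\ell_j^2\ge4\pi^2e^{-\tau^2/2}\alpha .$$
Thus $\liminf I/\alpha\ge e^{-\tau^2/2}$. Let $\tau\to0$. $\square$

**Lemma 2.** *If $\eta>0$, there is a univalent $\psi$ with $\beta:=B(\psi)\in(0,1)$ and $I(\psi)=J_\eta(\beta)$.*

**Proof.** Take a maximizing sequence for $\eta$ with analytic boundaries. Along it $I$ is eventually at most $J(B)\le1$. The values $B$ stay away from $0$ because $J(0)=0$, and away from $1$ by Lemma 1. So we may assume $B\to\beta\in(0,1)$.

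Choose $r$ with $\nu\{|z|>r\}<\frac12\min(\beta,1-\beta)$. Within the disc $|z|\le r$, both $K_\psi$ and its complement have area bounded below. By the relative isoperimetric inequality, the part of $\partial K_\psi$ in this disc has length bounded below. With $E=\{\theta:|\psi(e^{i\theta})|\le r\}$, that length is at most $2\pi e^{r^2/2}(|E|\,I)^{1/2}$. Hence $|E|$ is bounded below.

Take $z_0\in K_\psi$ with $|z_0|\le r$. The submean inequality at infinity for $\ln|(\psi-z_0)/w|$ gives
$$\ln|c_1|\le\langle\ln|\psi-z_0|\rangle\le|E|\ln(2r)+(1-|E|)\ln(4|c_1|).$$
So $|c_1|$ is bounded above, and the sets $K_\psi$ are uniformly bounded. Since their areas are bounded below, $|c_1|$ is also bounded below.

The bound on $I$ now shows that the sequence is bounded in $\mathcal H$. A subsequence converges weakly, and uniformly on the circle. The limit is univalent by Hurwitz's theorem. Under this convergence $B$ is continuous and $I$ is lower semicontinuous. The limit therefore has $I\le J_\eta(\beta)$, and the reverse inequality holds by the definition of $\eta$. $\square$

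The next lemma shows that univalence is not an active constraint.

**Lemma 3.** *The map $\psi$ of Lemma 2 is a local minimizer of $I-J_\eta(B)$ in the whole space $\mathcal H$.*

**Proof.** Suppose not. By continuity there is a sequence of Laurent polynomials $g\to\psi$ in $\mathcal H$ with $I(g)<J_\eta(B(g))$.

After a slight dilation we may assume that each curve $g(e^{i\theta})$ is immersed and has finitely many multiple points. To see this, consider the algebraic curve $\{g(w)=g(w'),\ w\ne w'\}$. The ratio $w'/w$ is constant on none of its components, because $c_1\ne0$. Thus $|w'|=|w|$ cuts out a semialgebraic set of real dimension at most one. All but finitely many levels of $|w|$ meet this set in finitely many points.

Define
$$E=\{\theta:g(e^{i\theta})\in g(\Omega)\},\qquad I_E=\langle1_E\,\sigma_g\rangle,\qquad\beta_g=\nu(g(\Omega)).$$

*Step 1: the overlap is small compared with $I_E$.* The curve $g(e^{i\theta})$ is a finite planar graph. The function $n_g$ is constant on each face and jumps by one across each edge. On the edge itself it takes the smaller of the two values.

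For $j\ge2$, the bounded set $\{n_g\ge j\}$ is therefore bounded by the edges on which $n_g=j-1$. These edges are parametrized by disjoint parts of $E$. The Euclidean isoperimetric inequality gives
$$0\le B(g)-\beta_g\le\frac1\pi\sum_{j\ge2}\operatorname{area}\{n_g\ge j\}\le\langle1_E|Dg|\rangle^2\le C|E|\,I_E .$$

Moreover $B(g)-\beta_g\to0$. Indeed $B(g)\to\beta$, while $\liminf\beta_g\ge\beta$ by Hurwitz's theorem and Fatou's lemma.

Along a subsequence, either $|E|\to0$ or $|E|$ is bounded below. In the second case $I_E$ is bounded below, since $\sigma_g\to\sigma_\psi$ in $L^1$ and $\sigma_\psi>0$ almost everywhere. In both cases
$$0\le B(g)-\beta_g\le o(1)\,I_E.\tag{4}$$

*Step 2: the rest of the boundary.* The compact set $K=\mathbf C\setminus g(\Omega)$ is semialgebraic and has connected complement. Let $K_1,\dots,K_k$ be its components that are not points. Let $g_i:\Omega\to\mathbf C\setminus K_i$ be Riemann maps fixing infinity. By the Schwarz lemma,
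$$|g_i^{-1}(g(w))|\ge|w|\qquad(w\in\Omega).$$

For small $t$, the collars $C_i(t)=g_i(\{1<|w|\le e^t\})$ are disjoint and do not meet $K$. Each point of a collar thus has a preimage under $g$ in $\Omega$, and all such preimages satisfy $|w|\le e^t$. Hence
$$\sum_i\nu(C_i(t))\le\frac1\pi\int_{A_t}|g'|^2e^{-|g|^2}dA,\qquad A_t=\big\{1<|w|\le e^t:\ g(w)\notin g(\{|w'|>e^t\})\big\}.$$

If $\theta\in E$, the open mapping theorem shows that $A_t$ misses the ray with angle $\theta$ for all small $t$. By dominated convergence, the right side divided by $2t$ has upper limit at most $I(g)-I_E$.

Each $g_i$ is bounded near the circle, so this bound and Parseval's identity imply $g_i\in\mathcal H$. By (2), $\nu(C_i(t))/2t\to I(g_i)$. Using (3), we obtain
$$I(g)-I_E\ge\sum_iI(g_i)\ge\sum_iJ_\eta(1-\nu(K_i))\ge J_\eta(\beta_g).$$

Since $J_\eta$ is Lipschitz near $\beta$, (4) now gives $I(g)\ge J_\eta(B(g))$ far along the subsequence. This is a contradiction. $\square$

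Let $\Lambda$ be the Fourier multiplier $|j|$ on the circle. Use coordinates $w=e^{t+i\theta}$. For the map $\psi$ of Lemma 2, put
$$a=D\psi,\qquad m=e^{-|\psi|^2},\qquad\sigma=m|a|^2,\qquad\lambda=J_\eta'(\beta).$$

**Lemma 4.** *The map $\psi$ is smooth up to the circle. On the circle, $\sigma>0$ and*
$$\partial_t\sigma=\Lambda\sigma-2\lambda\sigma.\tag{5}$$

**Proof.** The derivatives of $I$ and $B$ in a direction $h\in\mathcal H$ are
$$2\operatorname{Re}\langle m\bar a\,Dh-\sigma\bar\psi h\rangle\quad\text{and}\quad-2\operatorname{Re}\langle m\bar a\,h\rangle.$$
Applying Lemma 3 in the directions $h$ and $ih$ gives
$$\langle m\bar a\,Dh-\sigma\bar\psi h+\lambda m\bar a\,h\rangle=0.\tag{6}$$
For $h=w^j$ this is a relation between Fourier coefficients:
$$(j+\lambda)\,\widehat{ma}(j)=\widehat{\sigma\psi}(j),\qquad j\le1.\tag{7}$$

For $j\ge2$, the fact that $a$ has only frequencies $\le1$ gives
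$$|\widehat{ma}(j)|^2\le\|a\|_2^2\sum_{k\ge j-1}|\hat m(k)|^2 .$$
So if $m$ is in the Sobolev space $H^s$, $s\ge1$, the part of $ma$ with frequencies $\ge2$ is in $H^{s-1/2}$. We combine this with (7) three times.

* Initially $m^{\pm1}\in H^1$ and $\sigma\psi\in L^1$. Hence $ma$, and so $a$, belongs to $H^{1/4}\subset L^4$.
* Then $m^{\pm1}\in H^{5/4}$ and $\sigma\psi\in L^2$. Hence $a\in H^{3/4}$.
* If $a\in H^s$ with $s>1/2$, then $m^{\pm1}\in H^{s+1}$ and $\sigma\psi\in H^s$. Hence $a\in H^{s+1/2}$.

This proves smoothness.

Now take $h=aw^{-j}$, $j\ge0$, in (6). Since $m\bar a\,Da-\sigma\bar\psi a=\frac12(\partial_t-i\partial_\theta)\sigma$, we get
$$\widehat{\partial_t\sigma}(j)=(j-2\lambda)\hat\sigma(j),\qquad j\ge0.$$
Both $\sigma$ and $\partial_t\sigma$ are real, so (5) follows.

Suppose $\sigma$ vanishes at a point $\theta_0$ of the circle. Then $a$ vanishes there, so $\partial_t\sigma$ does too. But
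$$\Lambda\sigma(\theta_0)=-\frac1{4\pi}\int_0^{2\pi}\frac{\sigma(\theta)\,d\theta}{\sin^2((\theta-\theta_0)/2)}<0,$$
which contradicts (5). $\square$

**Lemma 5.** *Every univalent $\psi\in\mathcal H$ satisfies $I(\psi)\ge B(\psi)\ln(1/B(\psi))$.*

**Proof.** We must show $\eta\le0$. Suppose $\eta>0$ and let $\psi$ be the map of Lemmas 2–4. Write $I(t)=I(\psi_t)$ and $I=I(0)$. Put $v=\ln\sigma$, and on the circle put $y=\Lambda\sigma/\sigma$. Subscripts on $v$ denote derivatives. At $t=0$,
$$v_t=y-2\lambda,\qquad v_{tt}+v_{\theta\theta}=-4|a|^2,\qquad\langle\sigma y\rangle=0.$$
Therefore $I'(0)=-2\lambda I$, and
$$I''(0)=\langle\sigma(v_t^2+v_{tt})\rangle=4\lambda^2I+\langle\sigma(y^2+v_\theta^2)\rangle-4\langle\sigma|a|^2\rangle.\tag{8}$$

To bound the last term, define on the circle
$$T=\tfrac12(\partial_t+\Lambda)|\psi|^2=\sum_{j,l\le1}\max(j,l)\,c_j\bar c_l\,e^{i(j-l)\theta}.$$
If $s=\max(j,l)$, then $jl-s+|j-l|s=s(s-1)$. For integers $s\le1$ we have $s(s-1)=\sum_{1\le k\le-s}2k$. This gives the key identity
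$$|a|^2-T+\Lambda T=2\sum_{k\ge1}k\,\Big|\sum_{j\le-k}c_je^{ij\theta}\Big|^2\ge0.\tag{9}$$

The function $\ln|\psi'|^2$ is bounded and harmonic in $\Omega$, so $\partial_t+\Lambda$ annihilates it on the circle. Since $v=2t+\ln|\psi'|^2-|\psi|^2$, we obtain
$$2T=2-v_t-\Lambda v=2(1+\lambda)-y-\Lambda v .$$
Multiply (9) by $4\sigma$ and average. Using $\langle\Lambda\sigma\,\Lambda v\rangle=\langle\sigma_\theta v_\theta\rangle=\langle\sigma v_\theta^2\rangle$, we find
$$4\langle\sigma|a|^2\rangle\ge4\langle(\sigma-\Lambda\sigma)T\rangle=4(1+\lambda)I+2\langle\sigma(y^2+v_\theta^2)\rangle-2\langle v\Lambda\sigma\rangle.\tag{10}$$

Let $S>0$ be the harmonic extension of $\sigma$ to the unit disc. The function $|\nabla S|^2/S$ is a convex function of harmonic functions, so it is subharmonic. Its boundary values are $\sigma(y^2+v_\theta^2)$. Green's formula and the submean inequality give
$$2\langle v\Lambda\sigma\rangle=\frac1\pi\int_{|w|<1}\frac{|\nabla S|^2}{S}\,dA\le\langle\sigma(y^2+v_\theta^2)\rangle.\tag{11}$$
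Combining (8), (10) and (11),
$$I''(0)\le4\lambda^2I-4(1+\lambda)I.$$

Consider $\mathcal F(t)=I(t)-J_\eta(B(\psi_t))$. It is nonnegative for $t\ge0$, and $\mathcal F(0)=0$. By (2), $\mathcal F'(0)=I'(0)+2\lambda I=0$. Since $J_\eta''(\beta)=-1/\beta$,
$$\mathcal F''(0)=I''(0)+2\lambda I'(0)+\frac{4I^2}{\beta}\le-4I\Big(1+\lambda-\frac I\beta\Big).$$
Here $1+\lambda=\ln(1/\beta)+\eta$ and $I/\beta=\ln(1/\beta)-\eta(1-\beta)/\beta$. Thus $\mathcal F''(0)\le-4I\eta/\beta<0$, a contradiction. $\square$

### 3.2 Proof of Theorem 1

Put $\varphi=\ln u$. It suffices to prove, for all real $s$, that
$$P_{rob}\{\varphi>s+\ln\kappa\}\le P_{rob}\{\varphi\ge s\}^{\kappa^2},\tag{12}$$
because (1) follows on letting $s\downarrow\ln\gamma$.

By Fatou's lemma, (12) is preserved under pointwise limits of $\varphi$. With radial mollifiers $\chi_k$ shrinking to a point, the functions
$$(1-\tfrac1k)\,\big(\max(\varphi,-k)*\chi_k\big)+\tfrac1{2k}\ln(1+|q|^2)$$
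are logarithms of admissible functions and converge pointwise to $\varphi$. So we may assume that $\varphi$ is smooth and tends to $+\infty$ at infinity.

*One parameter.* After an affine change of variable, $q$ has law $\nu$. Let $G(s)=\nu\{\varphi>s\}$, and let $s$ be a regular value of $\varphi$. By the maximum principle, $\{\varphi\le s\}$ is a finite disjoint union of smooth closed Jordan domains $K_i$. Their exterior Riemann maps $\psi_i$ are smooth up to the circle [20].

The function $\varphi(\psi_i(w))-s-\ln|w|$ is subharmonic and bounded above in $\Omega$, and it vanishes on the circle. It is therefore nonpositive. Its normal derivative gives $|\nabla\varphi|\,|\psi_i'|\le1$ on the boundary. By the coarea formula, Lemma 5 and (3),
$$-G'(s)=\sum_i\int_{\partial K_i}\frac{e^{-|z|^2}}{\pi|\nabla\varphi|}\,|dz|\ge2\sum_iI(\psi_i)\ge2G(s)\ln\frac1{G(s)} .$$
By Sard's theorem this holds for almost every $s$. Where $G<1$, the nondecreasing function $\ln\ln(1/G)$ thus has derivative at least $2$ almost everywhere. Integration gives (12). Restricting $\varphi$ to a complex line, we obtain (12) in any dimension whenever $\Sigma$ has rank at most one.

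*Several parameters.* Let $f_1,f_2$ be smooth functions, each constant outside a compact set, with
$$\inf f_1>0,\qquad f_1\ge1_{\{\varphi\ge s\}},\qquad f_2\le1_{\{\varphi>s+\ln\kappa\}}.$$
Put $F_i(a,\Sigma)=Ef_i(a+\Sigma^{1/2}Z)$ and $\Phi(x)=x^{\kappa^2}$. We know that $F_2\le\Phi(F_1)$ in rank at most one. By Taylor's formula,
$$|F_i(a,\Sigma+\Sigma')-F_i(a,\Sigma)|\le C\operatorname{tr}\Sigma'\qquad(\Sigma'\ge0).\tag{13}$$

We claim that there are constants $C_1,C_2$ such that, for all $\tau>0$, $a$ and $\Sigma$,
$$F_2(a,\Sigma)\le\Phi(F_1(a,\Sigma))+C_1\tau+C_2\tau\operatorname{tr}\Sigma.\tag{14}$$
We use induction on $\lfloor\operatorname{tr}\Sigma/\tau\rfloor$. If the second largest eigenvalue of $\Sigma$ is below $\tau$, then (14) follows from (13) and the rank-one case. This covers the start of the induction.

Otherwise, consider the complex span of two leading eigenvectors. A real linear functional on $\mathbf C^2$ vanishes on some complex line. So this span contains a unit vector $b$ such that the derivative of $F_1(\cdot,\Sigma)$ at $a$ vanishes on $\mathbf Cb$. Put
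$$a'=a+\sqrt\tau\,\zeta b,\qquad\Sigma'=\Sigma-\tau bb^*\ge0,$$
where $\zeta$ has law $\nu$. Then $F_i(a,\Sigma)=EF_i(a',\Sigma')$. By the choice of $b$ and (13),
$$|F_1(a',\Sigma')-F_1(a,\Sigma)|\le C'\tau(1+|\zeta|^2).$$
Since $\Phi''$ is bounded on the range of $F_1$, it follows that
$$E\,\Phi(F_1(a',\Sigma'))\le\Phi(F_1(a,\Sigma))+C_2\tau^2 .$$
Averaging the induction hypothesis at $(a',\Sigma')$, where $\operatorname{tr}\Sigma'=\operatorname{tr}\Sigma-\tau$, proves (14).

Let $\tau\to0$. Then let $f_1$ and $f_2$ tend to the indicators of the closed set $\{\varphi\ge s\}$ and the open set $\{\varphi>s+\ln\kappa\}$. This proves (12). The equality case follows from $P_{rob}\{|Z_1|>\gamma\}=e^{-\gamma^2}$. $\square$

### 3.3 Bounded Uncertainty

For bounded parameters (1) can fail. An example is $u=|1+q|$ with $q$ uniform on the unit circle and $\gamma$ small. The exponent $\kappa^2$ nevertheless persists at small risks. For $L>0$ define
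$$\vartheta(L)=\exp\Big(-\frac{2}{\sqrt{L+1}-1}\Big),$$
which increases to $1$ as $L\to\infty$.

**Theorem 2.** *Let $q$ consist of independent blocks, each uniformly distributed on a Euclidean ball or sphere centered at the origin of some $\mathbf C^k$. Let $u$ be admissible, $\gamma>0$ and $\kappa\ge1$. If $P_{rob}\{u>\gamma\}\le e^{-L}$, then*
$$P_{rob}\{u>\kappa\gamma\}\le e^{-\kappa^2L\vartheta(L)} .$$

**Proof.** The uniform law on a ball in $\mathbf C^k$ is a projection of the uniform law on a sphere in $\mathbf C^{k+1}$. So we may assume that all blocks lie on unit spheres.

The function $\varphi(z_0,z)=\ln\big(|z_0|\,u(z/z_0)/\gamma\big)$ is locally bounded above near $z_0=0$, by the growth condition. It therefore extends to a plurisubharmonic function. Let $X=(z_0,q)$, with $z_0$ independent and uniform on the unit circle. Then $Y=\varphi(X)$ has the law of $\ln(u(q)/\gamma)$, and $\varphi(e^{-t}X)=Y-t$.

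Let $P_t$ be the Poisson integral in every block, evaluated at $e^{-t}X$. Weissler [23], for the circle, and Beckner [24], for all spheres, proved
$$\|P_tW\|_{p(t)}\le\|W\|_p,\qquad p>1,\quad p(t)=1+e^{2t}(p-1).$$
This passes to products of spheres by Minkowski's inequality. Since $\varphi_+$ is subharmonic in each block, $P_tY_+\ge(Y-t)_+$. Hence
$$\|(Y-t)_+\|_{p(t)}\le\|Y_+\|_p<\infty.\tag{15}$$

By the triangle inequality, Hölder's inequality and (15),
$$\|Y_+\|_p\le te^{-L/p}+e^{-L(1/p-1/p(t))}\|Y_+\|_p .$$
Letting $t\downarrow0$ gives $\|Y_+\|_p\le\tau e^{-L/p}$, where $\tau=p^2/(2(p-1)L)$. Markov's inequality and (15) now yield
$$P_{rob}\{Y>t+\tau\}\le e^{-Lp(t)/p}\le\exp\big(-Le^{2t}(1-1/p)\big).$$
Taking $t=\ln\kappa-\tau$, we get
$$P_{rob}\{u>\kappa\gamma\}\le\exp\big(-\kappa^2L\,e^{-2\tau}(1-1/p)\big).$$
If $\ln\kappa<\tau$, this already follows from the hypothesis. Finally, use $1-1/p\ge e^{-1/(p-1)}$ and choose $p=1+\sqrt{L+1}$. $\square$

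## 4 Performance and Confidence Tradeoff

Theorem 1 gives a joint bound for all order statistics and all safety factors.

**Theorem 3.** *Let $q$ be complex Gaussian and $u$ admissible. The sample can be coupled with uniform order statistics $\hat U_1\le\dots\le\hat U_N$ on $(0,1)$ so that, simultaneously for all $n$ and all $\kappa\ge1$,*
$$P_{rob}\{u(q)>\kappa\hat u_n\}\le(1-\hat U_n)^{\kappa^2},\qquad P_{rob}\{u(q)<\hat u_n/\kappa\}\le1-(1-\hat U_n)^{1/\kappa^2}.\tag{16}$$
*In particular, for $\varepsilon\in(0,1)$,*
$$P_{rob}\big\{P_{rob}\{u(q)>\kappa\hat u_n\}\le\varepsilon\big\}\ge1-\int_0^{1-\varepsilon^{1/\kappa^2}}\frac{N!}{(n-1)!(N-n)!}x^{n-1}(1-x)^{N-n}dx.\tag{17}$$
*All these inequalities are equalities for standard $q$ and $u=|q_1|$.*

**Proof.** Represent $\hat u_n$ as the quantile function of $u(q)$ evaluated at $\hat U_n$. Whether or not the distribution has atoms,
$$P_{rob}\{u>\hat u_n\}\le1-\hat U_n\le P_{rob}\{u\ge\hat u_n\}.$$
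The first part of (16) follows from (1).

Taking limits from the left in (1) gives $P_{rob}\{u\ge\kappa\gamma\}\le P_{rob}\{u\ge\gamma\}^{\kappa^2}$. With $\gamma=\hat u_n/\kappa$ this is the second part. Formula (17) follows from the beta law of $\hat U_n$. For $u=|q_1|$ every step is an equality. $\square$

The right side of (17) is the probability that a binomial variable with parameters $N$ and $\varepsilon^{1/\kappa^2}$ exceeds $N-n$. Consider the example of [1], with $N=8000$, $n=7900$ and $\varepsilon=10^{-3}$. For $\kappa=1$ the binomial mean is $8$, so the confidence is practically zero; the value $0.99951$ printed there is not correct. For $\kappa=\sqrt2$ the mean is about $253$, and the Chernoff bound gives a confidence above $1-10^{-19}$. A safety factor thus allows the designer to discard many large observations.

## 5 Minimum Sample Size

Taking $n=N$ in Theorem 3 gives the following result.

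**Theorem 4.** *Let $\varepsilon,\delta\in(0,1)$ and $\kappa\ge1$. The guarantee*
$$P_{rob}\big\{P_{rob}\{u(q)>\kappa\hat u_N\}\le\varepsilon\big\}\ge1-\delta$$
*holds for every complex Gaussian $q$ and every admissible $u$ if and only if*
$$N\ge\frac{\ln(1/\delta)}{\ln\big(1/(1-\varepsilon^{1/\kappa^2})\big)} .$$

For $\varepsilon=10^{-9}$ and $\delta=10^{-3}$ the minimum sizes are as follows.

| $\kappa$ | $1$ | $1.5$ | $\sqrt3$ | $3$ |
|---|---|---|---|---|
| $N$ | $6.91\times10^9$ | $69{,}075$ | $6{,}905$ | $66$ |

The minimum computational effort should be measured over all algorithms, and not only over order statistics. Let $\gamma_\varepsilon(u)$ be the least $\gamma\ge0$ with $P_{rob}\{u>\gamma\}\le\varepsilon$.

An *$N$-query algorithm* evaluates $u$ at $N$ points and returns $\hat\gamma\in[0,\infty]$. Each point may lie anywhere in $\mathbf C^d$ and may depend on earlier values and on a random seed. We require, for every admissible $u$,
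$$P_{rob}\{\hat\gamma<\gamma_\varepsilon(u)\}\le\delta,\qquad P_{rob}\{\hat\gamma>\kappa\gamma_\varepsilon(u)\}\le\delta'.\tag{18}$$
The first condition expresses safety and the second limits conservatism. Let $N^*$ be the least $N$ for which such an algorithm exists in every dimension.

**Theorem 5.** *Fix $\kappa>1$ and $\delta,\delta'>0$ with $\delta+\delta'<1$. Let $q$ be standard complex Gaussian, or uniform on the unit polydisc. In both cases,*
$$N^*\ge\frac{\ln((1-\delta')/\delta)}{\ln\big(1/(1-\varepsilon^{1/\kappa^2})\big)}.\tag{19}$$
*As $\varepsilon\to0$,*
$$N^*\sim\varepsilon^{-1/\kappa^2}\ln\frac{1-\delta'}{\delta}\quad\text{(Gaussian)},\qquad N^*=\varepsilon^{-1/\kappa^2+o(1)}\quad\text{(polydisc)}.$$

**Proof.** For the lower bound we hide a random direction, as in the oracle bounds for radii of convex bodies [25]. Fix $0<a<\kappa^{-1}\sqrt{\ln(1/\varepsilon)}$. Let $c$ be an independent standard complex Gaussian vector, and put
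$$u_0(q)=a|q|,\qquad u_c(q)=\max(a|q|,|c^*q|).$$
Both functions are norms, so they are admissible.

Write $s^2=E|q_1|^2$ and let $d\to\infty$. The law of large numbers gives $\gamma_\varepsilon(u_0)\sim as\sqrt d$. In probability, $|c|/\sqrt d\to1$ and $\max_i|c_i|/|c|\to0$. By the central limit theorem, the conditional law of $c^*q/(s|c|)$ given $c$ approaches $\nu$. Hence, with probability tending to one,
$$\gamma_\varepsilon(u_c)\ge(1-o(1))\,s\sqrt{d\ln(1/\varepsilon)}>\kappa\gamma_\varepsilon(u_0).$$

Fix the seed, and let $z^1,\dots,z^N$ be the points queried on $u_0$. The run on $u_c$ is identical if $|c^*z^i|\le a|z^i|$ for all $i$. Each of these conditions defines a symmetric convex set of vectors $c$, of probability at least $1-e^{-a^2}$. Royen's theorem [26] states that symmetric convex sets are nonnegatively correlated under a centered Gaussian law. So the runs agree with probability at least $(1-e^{-a^2})^N$.

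For a set of seeds of probability at least $1-\delta'$, the output on $u_0$ is at most $\kappa\gamma_\varepsilon(u_0)$. The first condition of (18), averaged over $c$, therefore gives
$$\delta\ge(1-\delta')(1-e^{-a^2})^N-o(1).$$
Let $d\to\infty$ and then $a^2\uparrow\kappa^{-2}\ln(1/\varepsilon)$. This proves (19).

For the upper bounds, note that $\kappa\hat u_N>\kappa\gamma_\varepsilon(u)$ has probability at most $N\varepsilon$. This tends to zero for the sample sizes used below.

In the Gaussian case, return $\infty$ with probability $\delta'-N\varepsilon$, and otherwise return $\kappa\hat u_N$. By Theorem 3, (18) holds if
$$(1-\delta'+N\varepsilon)(1-\varepsilon^{1/\kappa^2})^N\le\delta .$$
This is achieved with $N\sim\varepsilon^{-1/\kappa^2}\ln((1-\delta')/\delta)$.

For the polydisc, choose $L$ with $\kappa^2L\vartheta(L)=\ln(1/\varepsilon)$, and take $N=\lceil e^L\ln(1/\delta)\rceil$. With confidence $1-\delta$ we have $P_{rob}\{u>\hat u_N\}\le e^{-L}$. Theorem 2 then gives $\kappa\hat u_N\ge\gamma_\varepsilon(u)$. Finally,
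$$L=\kappa^{-2}\ln(1/\varepsilon)+O\big(\sqrt{\ln(1/\varepsilon)}\big).\qquad\square$$

**Remark 2.** The functions $u_0$ and $u_c$ are the $H_\infty$ norms of static gains that depend linearly on $q$. The lower bound therefore applies already to the simplest robust performance problems. The upper bounds concern complex parameters. They do not cover real parameters, or full blocks distributed uniformly in a spectral-norm ball.

## 6 Quantity Range and Tolerance Intervals

Both corollaries below follow directly from (16). They hold for complex Gaussian $q$ and admissible $u$, with equality for standard $q$ and $u=|q_1|$.

**Corollary 1.** *For $\varepsilon\in(0,1)$ and $\kappa\ge1$,*
$$P_{rob}\big\{P_{rob}\{u(q)<\hat u_1/\kappa\}\le\varepsilon\big\}\ge1-(1-\varepsilon)^{\kappa^2N}.$$

At the lower end, a safety factor thus divides the required sample size by exactly $\kappa^2$, apart from rounding. At the upper end it replaces $1/\varepsilon$ by $(1/\varepsilon)^{1/\kappa^2}$.

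**Corollary 2.** *For $1\le m<n\le N$, $\kappa_1,\kappa_2\ge1$ and $\varepsilon\in(0,1)$,*
$$P_{rob}\big\{P_{rob}\{\hat u_m/\kappa_1\le u(q)\le\kappa_2\hat u_n\}\ge1-\varepsilon\big\}\ge\iint_{\mathbf D}\frac{N!\,(1-x)^{m-1}(x-y)^{n-m-1}y^{N-n}}{(m-1)!\,(n-m-1)!\,(N-n)!}\,dx\,dy,$$
*where $\mathbf D=\{0<y<x<1:\ x^{1/\kappa_1^2}-y^{\kappa_2^2}\ge1-\varepsilon\}$.*

The integrand is the joint density of $1-\hat U_m$ and $1-\hat U_n$. For $\kappa_1=\kappa_2=1$ the right side is the classical confidence of a distribution-free tolerance interval, as in [1].
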